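# Reconnaissance for Hazards That Appear Over Time: An Online Plank Theorem for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate reconnaissance and planning (RP) algorithm handles many hazards by adding single-hazard threat functions. This requires a baseline policy that ignores the hazards, and we ask what the restriction costs. We study agents with known deterministic linear dynamics and $m$ box-bounded inputs. A hazard is a slab of states forbidden at one future instant, announced by an adversary that watches the agent. Its *threat number* is the fraction of the agent's control authority needed to evade it alone. By Ball's plank theorem, static hazards known in advance can be evaded whenever their threat numbers sum to less than 1. We prove that without foresight the critical sum is $1/\sqrt d$, up to factors polylogarithmic in $m$ and the horizon, for every system whose reachable sets have maximal dimension $d\ge 2m$. The impossibility half applies to all policies. The positive half is attained by approximate RP with a multiscale Gaussian baseline, which has no collisions even if every hazard slowly pursues the agent. For integrator chains and similar systems, we also obtain permanent safety among static hazards whose warning times lie in a prescribed range, under a bound on the pending threat alone.

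**Keywords:** safe reinforcement learning · threat decomposition · plank theorems

## 1 Introduction

Planning against one obstacle is often easy, while the joint state space of $N$ obstacles grows exponentially with $N$. It is therefore natural to study each obstacle separately and combine the results.

The approximate RP algorithm of Maeda et al. [1] does this for constrained Markov decision processes (CMDPs). It evaluates each obstacle's *threat*, the expected danger under a baseline policy, and permits actions for which the sum of the threats is small. Their Theorem 3 justifies the sum when the baseline is *blind*, meaning that it ignores the obstacles. The algorithm almost never collides in their experiments. The theory does not say which blind baseline to use, when collisions disappear entirely, or how much better an unrestricted policy could do.

Convex geometry suggests a benchmark. Suppose that the dynamics are linear and that hazard $n$, on its own, can be evaded with a fraction $\alpha_n$ of the available control. The plank theorems of Bang and Ball [2, 3] imply that static slab-shaped hazards known in advance can all be evaded if

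$$\sum_n\alpha_n<1. \tag{1}$$

In high dimension this is much stronger than any union bound, so a sum of blind threats appears wasteful. Real hazards, however, come into view after some actions have been taken. We show that this removes the advantage of (1).

Our results concern known deterministic linear systems with $m$ box-bounded inputs, and slabs that are each forbidden at one instant. Let $T$ be the horizon and $d$ the largest dimension of a reachable set.

1. There is a blind baseline for which approximate RP never collides if $\sum_n\alpha_n\le 1/(9\kappa)$, where $\kappa=O(\sqrt d\log^{3/2}(2mT))$. The number of hazards is arbitrary. Each may pursue the agent with a fraction $1/(\kappa\ln(2/\alpha_n))$ of the agent's authority (Theorem 1).
2. In every system with $d\ge2m$, static hazards of total threat $O(\log d/\sqrt d)$ defeat every policy (Theorem 2). Thus approximate RP tolerates the optimal worst-case total threat, up to logarithms.
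3. For time-invariant systems whose eigenvalues have modulus one, the agent can avoid static hazards forever. It suffices that warning times lie between $16d$ and $L$, and that the pending threat stay below a system-dependent constant divided by $\log^2L$ (Theorem 3).
4. For static hazards, it suffices that $\sum_n\alpha_n^{1/4}$ be below an absolute constant, in every dimension and horizon (Theorem 4).

Section 2 defines the problem and Section 3 states the main results. Section 4 gives the algorithm, and Section 5 gives the horizon-free guarantees. Sections 6 and 7 discuss related work and conclude. The remaining proofs are in the Appendix.

## 2 Background

The agent starts from a known state $s_0$ and follows

$$s_{t+1}=A_ts_t+B_tu_t,\qquad u_t\in U=[-1,1]^m,\qquad 0\le t<T.$$

The effect of $u_t$ on $s_\tau$ is $G_{\tau,t}u_t$, where $G_{\tau,t}=A_{\tau-1}\cdots A_{t+1}B_t$. Define

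$$R_\tau=\sum_{t<\tau}G_{\tau,t}U,\qquad d=\max_\tau\dim R_\tau,$$

and assume $d\ge1$. We write $h_K(a)=\max_{y\in K}\langle a,y\rangle$.

Hazard $n$ has an announcement step $t_n$, a deadline $\tau_n\in(t_n,T]$, a normal $a_n$, a center $b_n$, a half-width $w_n>0$ and a speed $\nu_n\ge0$. It is *pending* when $t_n\le t<\tau_n$, and its *warning time* is $\tau_n-t_n$. Put

$$f_n(t)=h_U(G_{\tau_n,t}^\top a_n),\qquad F_n(t)=\sum_{r=t}^{\tau_n-1}f_n(r).$$

Thus $F_n(t)$ is how far the agent can still shift $\langle a_n,s_{\tau_n}\rangle$ in either direction. We require $F_n(t_n)>0$.

At step $t$, an adversary who has seen the past announces finitely many hazards. It may also move each pending center $b_n$ by at most $\nu_nf_n(t)$. The agent observes this and chooses $u_t$. A *collision* occurs if

$$|\langle a_n,s_{\tau_n}\rangle-b_n|\le w_n$$

for some $n$, with $b_n$ at its final value. A hazard is *static* if $\nu_n=0$. No independence between hazards is assumed.

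## 3 Theory

**Definition 1 (Threat number).** The threat number of hazard $n$ is $\alpha_n=w_n/F_n(t_n)$.

If inputs are restricted to $\lambda U$, a single static hazard can be evaded wherever its center lies exactly when $\lambda>\alpha_n$.

Ball's theorem [3] concerns norm-one functionals $\phi_n$ on a finite-dimensional normed space, reals $b_n$, and nonnegative $\omega_n$ with sum 1. It states that some $u$ in the unit ball satisfies $|\phi_n(u)-b_n|\ge\omega_n$ for all $n$. Taking the unit ball to be $U^T$, and using $F_n(0)\ge F_n(t_n)$, gives (1).

**Definition 2 (Capacity).** The capacity $\theta^*$ of a system is the supremum of the $\theta$ for which some policy avoids all collisions against every adversary that uses static hazards with $\sum_n\alpha_n\le\theta$.

Let $J=1+\lfloor\log_2T\rfloor$ and $\kappa=2J\sqrt{d\ln(8mT)}$.

**Theorem 1.** *Suppose that*

$$\sum_n\alpha_n\le\frac1{9\kappa},\qquad \nu_n\le\frac1{\kappa\ln(2/\alpha_n)}\quad\text{for every }n. \tag{2}$$

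*Then Algorithm 1 always has a secure action. Every sequence of secure actions keeps all inputs in $U$ and avoids all collisions.*

The speeds are not summed in (2). One could instead make each hazard static by widening it to cover every possible move, but this raises its threat number to $\alpha_n+\nu_n$. Even (1) would then admit fewer than $1/\nu$ pursuers of speed $\nu$. Theorem 1 admits $N$ pursuers with threat numbers $1/(9\kappa N)$ at a speed that decreases only logarithmically in $N$.

**Theorem 2.** *Consider any system with $k=d-m\ge1$. There is an adversary that forces a collision against every policy, using finitely many static hazards, announced at two steps, with*

$$\sum_n\alpha_n\le\frac{18\ln(ek)}{\sqrt k}.$$

The adversary first announces many thin slabs. By Ball's theorem, safe trajectories remain when their total threat is below 1. Whatever the agent does, however, the safe values of its last input lie in a few narrow gaps of small total length. A second announcement closes these gaps cheaply.

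**Corollary 1.** *Every system with $d\ge2m$ satisfies*

$$\frac1{18J\sqrt{\ln(8mT)}}\ \le\ \theta^*\sqrt d\ \le\ 26\ln(ed).$$

Since $d\le mT$, the two sides differ by a factor $O(\log^{5/2}(2mT))$. This holds for each system separately. It concerns worst-case hazards, and does not say that approximate RP is near-optimal for each configuration of hazards.

## 4 Reconnaissance and Planning

### 4.1 A blind baseline for all hazards

The baseline must be unpredictable in every direction, from every step and for every deadline. Independent noise at each step is insufficient, because its effects cancel over time. We use noise that is coherent at each time scale.

Lewis's theorem [5] states that, for finitely many nonzero vectors $v$ spanning a $k$-dimensional space, there is a linear isomorphism $S$ of that space onto $\mathbb R^k$ with

$$\sum_v\frac{(Sv)(Sv)^\top}{|Sv|}=\mathrm{Id}. \tag{3}$$

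Consider each dyadic interval $I=[j2^i,(j+1)2^i)\subseteq[0,T)$, and let $r$ be its right endpoint. For $t\in I$, let $v^I_{t,1},\dots,v^I_{t,m}$ be the columns of $G_{r,t}$. Together these vectors span a space of dimension at most $d$. Let $S_I$ be their map in (3), and let $g_I$ be an independent standard Gaussian vector of that dimension. The baseline $\eta$ plays

$$u_{t,i}=\beta\sum_{I\ni t}\frac{\langle S_Iv^I_{t,i},\,g_I\rangle}{|S_Iv^I_{t,i}|},\qquad \beta=\frac1{\sqrt{2J\ln(8mT)}}, \tag{4}$$

where zero columns contribute zero. In evaluating $\eta$ we do not clip these inputs.

Let $\gamma_t$ be the collection of the $g_I$ whose intervals start at $t$. It is drawn at step $t$. We treat $\gamma_t$ as the agent's action and the earlier draws as part of its state.

**Lemma 1.** *Under $\eta$:*

*(i) $\sum_{t,i}\Pr(|u_{t,i}|>1)\le1/4$.*

*(ii) For every hazard $n$ and $t<\tau_n$, the law of $\langle a_n,s_{\tau_n}\rangle$ given $\gamma_0,\dots,\gamma_{t-1}$ is Gaussian, with a deterministic variance at least $F_n(t)^2/\kappa^2$.*

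### 4.2 Threat decomposition and the algorithm

Fix a hazard and drop its index. Its *predicted miss* $D$ is the conditional mean of $\langle a,s_\tau\rangle$ under $\eta$, given the actions so far, minus the current center. Drawing $\gamma_t$ adds a centered Gaussian to $D$, whose variance we call $\Delta_t$. Put $\delta_t=\nu f(t)$.

Starting from $q_\tau=w^2$ and $M_\tau=\sqrt e\,w$, define backwards

$$v_t=q_{t+1}+\Delta_t,\qquad q_t=v_t+\delta_t\sqrt{v_t},\qquad M_t=M_{t+1}e^{\delta_t/\sqrt{v_t}}.$$

The hazard's threat function is

$$W_t(D)=\frac{M_t}{\sqrt{q_t}}\exp\Big(-\frac{D^2}{2q_t}\Big). \tag{5}$$

**Lemma 2.** *Let $Z$ be standard normal.*

*(i) $W_\tau(D)\ge1$ if $|D|\le w$.*

*(ii) $\mathbb E\,W_{t+1}(D+\epsilon+\sqrt{\Delta_t}Z)\le W_t(D)$ if $|\epsilon|\le\delta_t$.*

*(iii) Under (2), at the announcement step $W_t(D)\le4.5\,\kappa\alpha$ for every $D$.*

For a candidate action $\gamma$ at step $t$, let $D_n(\gamma)$ be the resulting predicted miss of hazard $n$. Let $E_t(\gamma)$ be the conditional expected number of pairs $(r,i)$ with $|u_{r,i}|>1$, when later actions follow $\eta$. Define

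$$Q_t(\gamma)=E_t(\gamma)+\sum_{n\text{ pending at }t}W^n_{t+1}(D_n(\gamma)),$$

$$x_t=\frac14+4.5\,\kappa\sum_{t_n\le t}\alpha_n+\frac{t+1}{8T}.$$

**Definition 3 (Secure actions).** An action $\gamma$ is secure at step $t$ if $Q_t(\gamma)\le x_t$.

> **Algorithm 1** Approximate RP with a multiscale baseline
> 1. Before any hazard is announced, compute the maps $S_I$.
> 2. When a hazard is announced, compute its threat function (5).
> 3. At each step, choose any secure $\gamma_t$ and apply the input (4).

Every term of $Q_t$ involves at most one hazard and has a closed Gaussian form. Under (2), a draw from $\eta$ is secure with probability at least $1/(8T)$, as shown in Appendix A. Rejection sampling therefore needs at most $8T$ draws per step in expectation.

### 4.3 Rewards and random obstacles

Authority that is not needed for evasion can be spent on reward.

**Corollary 2.** *Let $\mathcal R$ be a known nonnegative concave reward on $U^T$, and let $\lambda\in(0,1]$. If (2) holds with $\alpha_n/\lambda$ and $\nu_n/\lambda$ in place of $\alpha_n$ and $\nu_n$, then the agent can avoid all hazards and earn at least $(1-\lambda)\max\mathcal R$.*

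*Proof.* Let $u^*$ maximize $\mathcal R$, and play $(1-\lambda)u^*+\lambda u$. Obtain $u$ from Algorithm 1 with input matrices $\lambda B_t$, shifting each center by the known effect of $(1-\lambda)u^*$. This divides threat numbers and speeds by $\lambda$, so Theorem 1 applies. Concavity and nonnegativity give the reward bound. ∎

Hazards can represent forecasts of random obstacles. Suppose that, outside an event of probability $\varepsilon_n$, avoiding hazard $n$ implies avoiding the real obstacle. The policy then satisfies a CMDP constraint on accident probability at level $\sum_n\varepsilon_n$. Its own randomness adds no risk.

## 5 Guarantees without a Horizon

Theorem 1 charges for every hazard in the episode. If the agent can undo its evasive maneuvers, only the pending hazards need to be charged.

**Theorem 3.** *Let $A_t=A$ and $B_t=B$, where all eigenvalues of $A$ have modulus one, and let $T=\infty$. There is $c(A,B)>0$ with the following property. For every $L\ge16d$, some policy avoids all collisions, provided that hazards are static, their warning times lie in $[16d,L]$, and*

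$$\sum_{n\text{ pending at }t}\alpha_n\le\frac{c(A,B)}{\log^2L}\qquad\text{for every }t.$$

This class includes chains of integrators and undamped oscillators. The policy again adds single-hazard threats under a blind baseline.

When there are few hazards, the dimension can also be removed.

**Theorem 4.** *There is an absolute constant $c>0$ such that, in every system of Section 2, some policy avoids all static hazards whenever $\sum_n\alpha_n^{1/4}\le c$.*

Here the agent adds inverse-square-root potentials, one per hazard. We do not claim that the exponent $1/4$ is optimal. Theorem 2 shows that it cannot be replaced by 1.

## 6 Related Work

### 6.1 Safety with many obstacles

*Sums of risks.* Algorithm 1 follows the design of Maeda et al. [1], who relate it to artificial potential fields [13]. Axelrod et al. [14] also combine single-obstacle risks by a union bound. Mazouz et al. [15] construct stochastic barrier certificates for dynamic obstacles, and Snyder et al. [16] prove regret bounds for online obstacle avoidance with linear dynamics. These works do not determine how much total threat can be evaded with certainty. Measuring threat by the required fraction of steering or braking authority comes from automotive safety [17].

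*Pursuit and evasion.* Nested evasive maneuvers appear in Chernous'ko's theorem on evading slower pursuers [11] and in the fast-robber strategy of Balister et al. [12]. Those games have simple dynamics but permit capture at any time, so their results and ours do not imply each other.

### 6.2 Planks and potentials

*Plank theorems.* The theorems of Bang and Ball, and the extensions surveyed in [10], choose a point after all planks are known. We know of no earlier version in which the point is chosen in stages while planks arrive. The limits of measure arguments and fractional covers were studied by Gardner [8] and Aharoni et al. [9]; see also [18]. The first announcement in Theorem 2 is a random rounding of a fractional cover. The second turns it into a certain collision.

*Tools.* Keeping a sum of conditional probabilities below one is the method of Erdős and Selfridge [4]. Dyadic decompositions, the Lewis and John positions [5, 6], and superharmonicity of Riesz kernels [19] are classical.

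## 7 Conclusion

For linear systems with $d\ge2m$ and slab hazards announced over time, adding blind single-hazard threats achieves the optimal worst-case capacity up to logarithmic factors. The stronger guarantee of the plank theorems depends on foresight.

We have not shown that the logarithms in the horizon are necessary. Our lower bound uses many thin hazards and an adversary that watches the agent, so it does not rule out a small positive risk against hazards fixed in advance. Nonlinear dynamics and pursuers that choose their own time of contact remain open.

# Appendix

## A Proof of Theorem 1

**Proof of Lemma 1.** Each step lies in at most $J$ dyadic intervals. Hence $u_{t,i}$ is a centered Gaussian of variance at most $\beta^2J$, and

$$\sum_{t,i}\Pr(|u_{t,i}|>1)\le2mT\,e^{-1/(2\beta^2J)}=\tfrac14.$$

For (ii), consider a dyadic interval $I\subseteq[t,\tau_n)$. Inputs in $I$ affect $\langle a_n,s_{\tau_n}\rangle$ through a linear functional of the state at the end of $I$. On the span of the columns $v$, write this functional as $v\mapsto\langle y,S_Iv\rangle$. By (3) and (4), the contribution of $g_I$ is $\beta\langle y,g_I\rangle$.

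Taking the trace in (3) gives $\sum_v|S_Iv|\le d$. By Cauchy–Schwarz,

$$\sum_{r\in I}f_n(r)=\sum_v|\langle y,S_Iv\rangle|\le\Big(\sum_v|S_Iv|\Big)^{1/2}\Big(\sum_v\frac{\langle y,S_Iv\rangle^2}{|S_Iv|}\Big)^{1/2}\le\sqrt d\,|y|.$$

Partition $[t,\tau_n)$ into at most $2J$ dyadic intervals. None of their vectors is drawn before step $t$, and all other undrawn vectors only add variance. The conditional variance is therefore at least

$$\frac{\beta^2}d\sum_I\Big(\sum_{r\in I}f_n(r)\Big)^2\ge\frac{\beta^2F_n(t)^2}{2Jd}=\frac{F_n(t)^2}{\kappa^2}.\qquad∎$$

**Proof of Lemma 2.** Part (i) follows from $W_\tau(D)=\exp(1/2-D^2/(2w^2))$.

For (ii), Gaussian convolution gives

$$\mathbb E\,W_{t+1}(D+\epsilon+\sqrt{\Delta_t}Z)=\frac{M_{t+1}}{\sqrt{v_t}}\exp\Big(-\frac{(D+\epsilon)^2}{2v_t}\Big).$$

If $\delta_t=0$, this equals $W_t(D)$. Otherwise Cauchy–Schwarz gives

$$\frac{D^2}{q_t}\le\frac{(D+\epsilon)^2}{v_t}+\frac{\epsilon^2}{\delta_t\sqrt{v_t}}\le\frac{(D+\epsilon)^2}{v_t}+\frac{\delta_t}{\sqrt{v_t}}.$$

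Also $\sqrt{q_t/v_t}\le\exp(\delta_t/(2\sqrt{v_t}))$. These two bounds together lose at most the factor $M_t/M_{t+1}$, which proves (ii).

For (iii), Lemma 1 gives

$$q_t\ge v_t\ge w^2+\sum_{r=t}^{\tau-1}\Delta_r\ge w^2+F(t)^2/\kappa^2.$$

Since $\delta_t=\nu(F(t)-F(t+1))$, summing over the pending steps yields

$$\sum_t\frac{\delta_t}{\sqrt{v_t}}\le\nu\int_0^{w/\alpha}\frac{dy}{\sqrt{w^2+y^2/\kappa^2}}=\nu\kappa\operatorname{arsinh}\frac1{\kappa\alpha}\le\nu\kappa\ln\frac2\alpha\le1.$$

Here we used $\operatorname{arsinh}y\le\ln(1+2y)$, $\kappa\ge2$ and $\alpha\le1$. At announcement we thus have $M_t\le e^{3/2}w$ and $\sqrt{q_t}\ge w/(\kappa\alpha)$. As $e^{3/2}<4.5$, part (iii) follows. ∎

**Proof of Theorem 1.** By (2), $x_t\le7/8$ for every $t$. Put $x_{-1}=1/4$, and suppose that all actions before step $t$ were secure. Fix the adversary's move at step $t$, and draw $\gamma$ from $\eta$.

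The mean of $E_t(\gamma)$ is $E_{t-1}(\gamma_{t-1})$ if $t\ge1$, and at most $1/4$ if $t=0$. By Lemma 2(ii), the mean of each old hazard's term is at most its term in $Q_{t-1}(\gamma_{t-1})$. By parts (ii) and (iii), each new hazard contributes at most $4.5\kappa\alpha_n$. Expired hazards remove nonnegative terms. Therefore

$$\mathbb E\,Q_t(\gamma)\le x_{t-1}+4.5\,\kappa\sum_{t_n=t}\alpha_n=x_t-\frac1{8T}.$$

By Markov's inequality, $\gamma$ is secure with probability at least $1/(8Tx_t)\ge1/(8T)$. In particular, a secure action exists.

Now take any secure action. An input outside $U$ at step $t$ would give $E_t\ge1$. A collision at time $t+1$ would give a term $W^n_{t+1}\ge1$, by Lemma 2(i). Both contradict $Q_t\le7/8$. ∎

## B Proof of Theorem 2

**Geometry.** Let $\tau$ be the first time with $\dim R_\tau=d$. Write $R_\tau=K+H$, where $K=A_{\tau-1}R_{\tau-1}$ and $H=B_{\tau-1}U$. Since $\dim K<d$, we have $H\ne\{0\}$. The image of $K$ in $\operatorname{span}R_\tau/\operatorname{span}H$ is a symmetric convex body of dimension $k'\ge k$.

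Choose coordinates in which the smallest ellipsoid containing this image is the unit ball. John's theorem [6] provides unit contact points $p_i$ and weights $c_i>0$ with $\sum_ic_ip_ip_i^\top=\mathrm{Id}$ and $\sum_ic_i=k'$. Choose $p_i$ with probability $c_i/k'$, and pull the functional $\langle p_i,\cdot\rangle$ back to the state space. This gives a random functional $a$ that vanishes on $H$ and satisfies

$$h_K(a)=1,\qquad\mathbb E\langle a,y\rangle^2\le1/k\quad\text{for all }y\in K. \tag{6}$$

Choose $\phi$ with $h_H(\phi)=1$, and choose $\rho>0$ with $\rho\,h_{R_\tau}(\phi)\le1/(2\sqrt k)$. Then

$$h_{R_\tau}(a+\rho\phi)\ge\tfrac12,\qquad h_K(a+\rho\phi)\le\tfrac32.$$

By translating centers, we may assume that zero input gives $s_\tau=0$. Then $s_\tau=y+B_{\tau-1}u_{\tau-1}$, where $y\in K$ is fixed before the last input is chosen. Put $z=\langle\phi,B_{\tau-1}u_{\tau-1}\rangle\in[-1,1]$.

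**The first announcement.** Let $\Lambda=8\ln(ek)/\sqrt k$ and $w=\Lambda/N$, with $N$ large enough that $w\le1/\sqrt k$. Independently for $n=1,\dots,N$, draw $a_n$ from the law of $a+\rho\phi$, and draw $b_n$ uniformly from $[-3/\sqrt k,3/\sqrt k]$. At step 0, announce these hazards with half-width $w$ and deadline $\tau$. Their total threat number is at most $2\Lambda$. Hazard $n$ causes a collision exactly when

$$|\langle a_n,y\rangle+\rho z-b_n|\le w. \tag{7}$$

For $y\in K$, let $X(y)$ be the length of the set of $z\in[-1,1]$ for which the left side of (7) exceeds $w/2$ for every $n$.

Fix $(y,z)$. By (6) and Chebyshev's inequality, $|\langle a_n,y\rangle+\rho z|\le2.5/\sqrt k$ with probability at least $3/4$. Given this, the left side of (7) is at most $w/2$ with probability $w\sqrt k/6$. Hence

$$\mathbb E\,X(y)\le2(1-w\sqrt k/8)^N\le2/k.$$

Changing one hazard changes $X(y)$ by at most $w/\rho$. McDiarmid's inequality [7] bounds the probability of an upward deviation $\epsilon$, for $N$ independent variables with differences at most $c$, by $\exp(-2\epsilon^2/(Nc^2))$. Thus

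$$\Pr\big(X(y)>4/k\big)\le\exp\Big(-\frac{8\rho^2N}{k^2\Lambda^2}\Big).$$

By the volume bound, $K$ has a $(w/3)$-net in its own norm with at most $(1+6N/\Lambda)^d$ points. This is polynomial in $N$, while the probability above is exponentially small in $N$. For large $N$, some outcome therefore has $X(y')\le4/k$ at every net point $y'$. The adversary fixes such an outcome.

Every $y\in K$ has a net point $y'$ with $|\langle a_n,y-y'\rangle|\le w/2$ for all $n$. So, for every $y\in K$, the values of $z$ that avoid all the collisions (7) have total length at most $4/k$.

**The second announcement.** At step $\tau-1$ the adversary knows $y$. The safe values of $z$ form a relatively open subset of $[-1,1]$, consisting of at most $N+1$ intervals. For each interval, with midpoint $z_0$ and half-length $w'$, announce a hazard with normal $\phi$, center $\langle\phi,y\rangle+z_0$, half-width $w'$ and deadline $\tau$.

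Its threat number is $w'$, because $h_H(\phi)=1$. Every last input now causes a collision. The total threat number is at most $2\Lambda+2/k\le18\ln(ek)/\sqrt k$. ∎

## C Proof of Theorem 3

We absorb the zero-input trajectory into the centers and work in the $d$-dimensional reachable subspace. Here $R_\ell=\sum_{r<\ell}A^rBU$, which has full dimension for $\ell\ge d$.

**Lemma 3.** *There is $C=C(A,B)\ge1$ such that $A^jR_\ell\subseteq CR_\ell$ whenever $\ell\ge d$ and $|j|\le32\ell$.*

*Proof.* For a functional $a$ and a column $v$ of $B$, the Jordan form gives

$$p(r):=\langle a,A^rv\rangle=\sum_{\lambda,i}c_{\lambda,i}(r/\ell)^i\lambda^r\qquad(r\in\mathbb Z).$$

The sum runs over the at most $d$ pairs specified by the minimal polynomial. The Gram matrix of these basis functions, averaged over $0\le r<\ell$, is positive definite for each $\ell\ge d$. Indeed, a solution of the associated recurrence that vanishes at $d$ consecutive integers is zero. As $\ell\to\infty$, summation by parts shows that the entries between distinct eigenvalues vanish, while each diagonal block tends to a Hilbert matrix. The least eigenvalue is therefore bounded below uniformly in $\ell\ge d$.

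Consequently $\sum_{r=0}^{\ell-1}|p(r)|^2\ge c_1\ell|c|^2$. Also $|p(r)|\le c_2|c|$ for $|r|\le33\ell$. Together these give $\sum_{r=0}^{\ell-1}|p(r)|\ge(c_1/c_2)\ell|c|$, and so

$$\sum_{r=j}^{j+\ell-1}|p(r)|\le\frac{c_2^2}{c_1}\sum_{r=0}^{\ell-1}|p(r)|.$$

Summing over the columns gives $h_{A^jR_\ell}\le C\,h_{R_\ell}$. ∎

**The baseline.** In this appendix let $J=\lceil\log_2L\rceil$, $\beta=1/(2JC)$, and $\ell_i=2^{i-1}d$ for $1\le i\le J$.

A *block* of scale $\ell$ is an interval $[r,r+4\ell)$ with a variable $X\in\beta R_\ell$. Its first quarter uses inputs in $\beta U$ to produce the displacement $X$. Its middle half uses zero input. Its last quarter uses inputs in $C\beta U$ to produce $-A^{3\ell}X$, which is possible by Lemma 3. In both cases choose the admissible inputs of least Euclidean norm.

The block has no effect on the state outside its interval. At time $r+\ell+j$, for $0\le j\le2\ell$, its effect is $A^jX$.

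Layers $2i-1$ and $2i$ each tile the integers with blocks of scale $\ell_i$, offset from each other by $2\ell_i$. Every time lies in the middle half of a block in one of these two layers. The agent adds the inputs of all $2J$ layers, and the sum lies in $U$. Under the baseline, the block variables are independent and uniform.

**The schedule.** Let $\lambda_k$ be the block length in layer $k$, and let $D_k=\sum_{j<k}\lambda_j$. Note that $D_{2i+1}<16\ell_i$. A layer-$k$ block starting at $r$ has its variable chosen at step $r-D_k$. If this step is negative, the variable is zero.

For a deadline $\tau$, the layer-$k$ block containing $\tau$ is chosen at a step in $(\tau-D_{k+1},\,\tau-D_k]$. The blocks containing $\tau$ are thus chosen in decreasing order of layer.

Give hazard $n$ the scale $i(n)$ for which $16\ell_{i(n)}\le\tau_n-t_n<32\ell_{i(n)}$. It is announced before any of its blocks in layers $k\le2i(n)$ is chosen. For $0\le k\le2i(n)$, let $p_k(n)$ be its collision probability when layers above $k$ have their chosen values and the others are random. Then $p_0(n)$ is the collision indicator.

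For each layer-$k$ block $I$, choose its variable so that

$$\sum_{\tau_n\in I,\ 2i(n)\ge k}p_{k-1}(n)\le\sum_{\tau_n\in I,\ 2i(n)\ge k}p_k(n). \tag{8}$$

This is possible because the right side is the mean of the left side. All the required information is available at the decision step. For blocks with a negative decision step, both sums are empty.

**The initial threat.** If $X$ is uniform on a symmetric convex body $K\subset\mathbb R^d$, then $\langle a,X\rangle$ has density at most $d/(2h_K(a))$. To see this, compare $K$ with the double cone over any section, with apexes at the two extreme points in direction $a$.

Let $\ell=\ell_{i(n)}$. One of the two blocks of this scale affects $s_{\tau_n}$ by $A^jX$, with $0\le j\le2\ell$. Lemma 3 gives

$$F_n(t_n)\le\sum_{r=0}^{31}h_{A^{r\ell}R_\ell}(a_n)\le32C\,h_{A^jR_\ell}(a_n).$$

Conditioning on all other variables, we obtain

$$p_{2i(n)}(n)\le\frac{32Cd}\beta\,\alpha_n=64C^2dJ\,\alpha_n. \tag{9}$$

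**No collision occurs.** Fix a time $\tau$. Let $I_0=\{\tau\}$, and let $I_k$ be the union of the layer-$k$ blocks that meet $I_{k-1}$. Put

$$P_k=\sum_{\tau_n\in I_k,\ 2i(n)>k}p_k(n).$$

Then $P_{2J}=0$, and $P_0$ counts the collisions at time $\tau$. Summing (8) over the blocks of $I_k$ gives

$$P_{k-1}\le P_k+\sum_{\tau_n\in I_k,\ 2i(n)=k}p_k(n). \tag{10}$$

Let $\theta$ bound the pending threat. The interval $I_{2i}$ contains at most $1+2D_{2i+1}\le32\ell_i$ integers. Hazards of scale $i$ with deadlines in $(r,r+16\ell_i]$ are all pending at step $r$. Those with deadlines in $I_{2i}$ therefore have total threat number at most $2\theta$.

By (9) and (10), $P_0\le128C^2dJ^2\theta$. For $\theta\le1/(129C^2dJ^2)$, the integer $P_0$ is zero. ∎

## D Proof of Theorem 4

Let $Z$ be symmetric stable with characteristic function $e^{-|t|^{1/2}}$. Its density $p$ is bounded, and $\Pr(|Z|>z)=O(z^{-1/2})$. Hence, for an absolute constant $C$ and all $\beta>0$,

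$$\sup_y\mathbb E|y+Z|^{-1/2}\le C,\qquad\mathbb E\min(1,\beta|Z|)\le C\beta^{1/2}. \tag{11}$$

The densities $p_r(y)=r^{-2}p(y/r^2)$ satisfy $p_r*p_{r'}=p_{r+r'}$. By scaling, $\int_0^\infty p_r(y)\,dr$ is a finite positive constant times $|y|^{-1/2}$. Convolving this integral with $p_{r'}$ removes the part $r<r'$. Therefore, for all real $\sigma$ and all $y\ne0$,

$$\mathbb E|y+\sigma Z|^{-1/2}\le|y|^{-1/2}. \tag{12}$$

The agent maintains and follows an input plan, initially zero. Number the hazards in order of announcement. For hazard $n$, choose a sequence $v^n\in U^T$, supported on $[t_n,\tau_n)$, that increases $\langle a_n,s_{\tau_n}\rangle$ by $F_n(t_n)$. The agent adds $\xi_nv^n$ to its plan, which changes no past input.

Let $D_j$ be $\langle a_j,s_{\tau_j}\rangle-b_j$ under the updated plan, and set

$$\Psi_n=\sum_{j\le n}\Big(\frac{w_j}{|D_j|}\Big)^{1/2}+\sum_{j\le n}\min(1,|\xi_j|),\qquad\Psi_0=0.$$

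Suppose that $\xi_n=\beta Z$ with $\beta=\sqrt{\alpha_n}$. By (12), no earlier term increases in expectation. By (11), the two new terms have total expectation at most

$$C(\alpha_n/\beta)^{1/2}+C\beta^{1/2}=2C\alpha_n^{1/4}.$$

The agent can thus choose $\xi_n$ with $\Psi_n\le\Psi_{n-1}+2C\alpha_n^{1/4}$.

If $\sum_n\alpha_n^{1/4}\le1/(4C)$, then $\Psi_n\le1/2$ throughout. The first sum in $\Psi_n$ gives $|D_j|>w_j$ for all $j$, so no collision occurs. The second gives $\sum_j|\xi_j|\le1/2$, so every input lies in $U$. ∎
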